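# Minimax Dynamic Regret for Delayed Bandit Convex Optimization with Unknown Path-length and Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit convex optimization when the environment drifts and each loss value arrives after an arbitrary delay. Let $n$ be the dimension, $T$ the horizon, $\bar d$ the average delay, and $P_T$ the path-length of the comparators. We give a polynomial-time algorithm, Dart, that knows neither $P_T$ nor the delays. Against an oblivious adversary, its expected dynamic regret is
$$\tilde O\Big(\sqrt{\bar dT(P_T+1)}+\min\big\{\sqrt n\,T^{3/4}(P_T+1)^{1/4},\ n^{3/2}\sqrt T+n^{5/6}T^{2/3}P_T^{1/3}\big\}\Big)$$
for every comparator sequence, whatever the order of arrival. We prove that this bound, capped at $T$, is minimax optimal in all four parameters up to logarithmic factors. In particular, it answers a question of Wan et al. (2025) on adapting to the path-length. Finally, for each individual delay sequence, we show that the minimax regret is, up to logarithmic factors, the non-delayed bandit regret plus the delayed full-information regret.

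## 1 Introduction

In bandit convex optimization (BCO), a player picks $x_t$ from a convex set $\mathcal K\subset\mathbb R^n$ in each round $t\in[T]$. It learns only the value $f_t(x_t)$ of a convex loss. In the delayed problem, this value arrives at the end of round $t+d_t-1$, where $d_t\ge1$. When the best decision moves, performance is measured by the dynamic regret
$$\mathrm{DR}=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big)$$
against comparators $u_t\in\mathcal K$ of path-length $P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|$.

Wan et al. (2025) initiated the study of this problem. Write $d$ for the maximum delay and $\bar d$ for the average delay. Their algorithm Mild-BGD guarantees $O((\sqrt nT^{3/4}+\sqrt{dT})\sqrt{P_T+1})$. If $P_T$ is known, they improve this to
$$O\big(\sqrt n\,T^{3/4}(P_T+1)^{1/4}+\sqrt{dT(P_T+1)}\big).\tag{1}$$
They leave open whether one algorithm can achieve (1) for all comparators. Their bounds in terms of $\bar d$ need feedback to arrive in order, and only the second term of (1) comes with a lower bound.

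We determine the optimal rate and attain it without knowing the path-length or the delays. Define
$$\mathsf B(n,T,P)=\min\big\{\sqrt n\,T^{3/4}(P+1)^{1/4},\ n^{3/2}\sqrt T+n^{5/6}T^{2/3}P^{1/3}\big\}.$$

- First, Dart (delayed Newton with adaptive restarts and trials) guarantees $\mathbb E[\mathrm{DR}]=\tilde O(\sqrt{\bar dT(P_T+1)}+\mathsf B(n,T,P_T))$ for all comparators and all delays.
- Second, we prove a matching lower bound, including the exponent $5/6$. Thus (1), capped at $T$, is optimal up to logarithms when $T\le n^4(P_T+1)$. For longer horizons its first term can be improved polynomially.
- Third, the costs of bandit feedback and of delay add, up to logarithms, for every fixed delay sequence.

Dart has two levels. The expert-algorithm is an online Newton method. It caps its precision matrix, so that it can follow a moving comparator, and it damps only the update of its mean, so that delay carries no dimension factor. It restarts when its mean travels far, and a potential that grows linearly at infinity shows that these restarts pay for themselves.

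The meta-algorithm faces the obstacle noted by Wan et al. (2025): experts with different exploration radii cannot share a query. It therefore follows one cautious expert and occasionally gives a faster one a sparse sample of rounds. That sample grows with the faster expert's observed winnings. The cautious expert is replaced only when the winnings cover the cost of replacing it.

Section 2 reviews earlier work, Section 3 states the algorithms and results, Section 4 contains the proofs, and Section 5 concludes.

## 2 Related Work

### 2.1 Arbitrary Delays

With gradient feedback, the optimal static regret is $\Theta(\sqrt{\bar dT})$ (Weinberger and Ordentlich, 2002; Quanrud and Khashabi, 2015). Delayed BCO was studied by Héliou et al. (2020) and Bistritz et al. (2022). Wan et al. (2024) obtained static regret $O(\sqrt nT^{3/4}+\sqrt{dT})$, and Ryabchenko et al. (2026) replaced $d$ by $\bar d$.

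### 2.2 Dynamic Regret

Dynamic regret is due to Zinkevich (2003), and its optimal full-information rate to Zhang et al. (2018). Wan et al. (2025) extended that rate to delays. Qiu et al. (2026) treated delayed gradients on unconstrained domains through movement costs.

For non-delayed BCO, Zhao et al. (2021) obtained rates of order $T^{3/4}$. Liu et al. (2025) obtained $\tilde O(n^{5/2}\sqrt T+n^{5/3}T^{2/3}P_T^{1/3})$ for known $P_T$, by a method that does not run in polynomial time. In multi-armed bandits, optimal adaptation to the number of switches is impossible against adaptive adversaries (Marinov and Zimmert, 2021) but possible against oblivious ones (Zhang, 2026).

### 2.3 Additional Discussions

The special case $P_T=0$, $d=1$ of our upper bound is known (Flaxman et al., 2005; Bakhtiari et al., 2026; see also He and Zhang, 2026). Periodically restarting an algorithm with static regret $n^{3/2}\sqrt T$ gives only $nT^{2/3}P_T^{1/3}$. The delay reduction of Joulani et al. (2013) then multiplies this by $d^{1/3}$. For stochastic losses, Rajaraman and Han (2026) proved a static lower bound of order $\min\{\sqrt nT^{3/4},n^{4/3}\sqrt T\}$ when $T\gtrsim n^2$. Our lower bound uses time-varying losses.

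We borrow several ideas. Gaussian Newton updates and the radial extension follow Lattimore and György (2023) and Fokkema et al. (2024). Restarting on negative regret goes back to Bubeck et al. (2017). Zhang (2026) introduced the scheme of a main learner, challengers on dyadic intervals, and doubling paid for by their gains. Our betting rule is a delayed relative of Prod (Cesa-Bianchi et al., 2007). Our hard losses are related to the wall function of Bubeck et al. (2019).

## 3 Main Results

### 3.1 Necessary Assumptions

**Assumption 1.** Each $f_t$ is convex and $G$-Lipschitz on $\mathcal K$, with $|f_t|\le M$.

**Assumption 2.** The set $\mathcal K$ is closed and convex, and $r\mathcal B\subseteq\mathcal K\subseteq R\mathcal B$, where $\mathcal B$ is the Euclidean unit ball.

**Assumption 3.** Losses, delays and comparators are fixed before the game. Each value arrives with the index of its round.

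We treat $G,M,r,R$ as constants and rescale so that $R=1$. The horizon $T$ is known. For upper bounds we assume $n\le T$, since they are trivial otherwise.

Put $L=C_0\ln(2T)$, where $C_0$ is a sufficiently large absolute constant. The letter $C$ denotes absolute constants that do not depend on $C_0$, and $\tilde O$ hides powers of $L$. We write $\|x\|_A^2=x^\top Ax$. A sequence of rounds has *backlog* at most $\sigma$ if at most $\sigma$ of its played rounds await feedback at any moment.

### 3.2 Dart: Expert-algorithm

We first remove the constraint. Let $\gamma(x)=\min\{\lambda\ge1:x\in\lambda\mathcal K\}$ and $\Xi=(2M+G)/r$, and define
$$F_t(x)=\Xi^{-1}\big[\gamma(x)f_t(x/\gamma(x))+(M+G)(\gamma(x)-1)\big].$$
Playing $x/\gamma(x)\in\mathcal K$ reveals $F_t(x)$.

**Lemma 1.** *The function $F_t$ is convex and $1$-Lipschitz on $\mathbb R^n$, and $|F_t(0)|\le1$. Moreover, $f_t(x/\gamma(x))-f_t(u)\le\Xi(F_t(x)-F_t(u))$ for all $x\in\mathbb R^n$ and $u\in\mathcal K$.*

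Given an accuracy $\epsilon\in[1/T,1]$ and a backlog bound $\sigma\ge1$, set
$$\eta=\frac\epsilon n,\qquad s=\frac\epsilon{\sqrt n},\qquad D=\min\Big\{\frac1s,\ \max\Big\{L^7n,\frac{\sigma\epsilon}{n^{3/2}}\Big\}\Big\},$$
$$\alpha=D^2+\frac{5\sigma}n,\qquad\beta=\frac\eta{L^6D},\qquad\tau=\Big\lceil\frac D{\eta s}+\frac\sigma\epsilon\Big\rceil.$$
The state consists of a mean $\mu$, initially $0$, and a quadratic $N(x)=\|x-m\|_A^2+c$. Time is divided into epochs, and epochs into phases.

**Algorithm 1 (expert with accuracy $\epsilon$).**

1. To start an epoch, project $\mu$ onto $\mathcal B$, set $N(x)=n\|x-\mu\|^2$, and start a phase.
2. In each round, draw $\xi\sim\mathcal N(0,I)$, let $X=\mu+A^{-1/2}\xi$, and play $X/\gamma(X)$.
3. When a value $Y=F_t(X)$ arrives, discard it if round $t$ belongs to an earlier phase. Otherwise let $A'$ and $\xi$ be those used in round $t$, and form
$$\hat g=YA'^{1/2}\xi,\qquad\hat H=YA'^{1/2}(\xi\xi^\top-I)A'^{1/2}.$$
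   Toss a fair coin.
   - On heads, set $\mu\leftarrow\mu-\eta(A+\alpha I)^{-1}\hat g$.
   - On tails, add $\beta(x-\mu)^\top\hat H(x-\mu)$ to $N(x)$.

   If now $N(\mu)>D^2$ or $\|\mu\|>2$, start a new epoch.
4. As soon as a phase has played $\tau$ rounds, end it. If it was phase number $\lceil D/\sqrt n\rceil$ of its epoch, start a new epoch. Otherwise start a new phase after the following *maintenance*. Add $n\|x-\mu\|^2$ to $N$. Then lower all eigenvalues of $A$ above $s^{-2}$ to $s^{-2}$, keeping $m$ and $N(\mu)$ fixed.

If $D=1/s$, the expert runs in *frozen mode*: $A=s^{-2}I$ throughout, and all operations and tests on $N$ are skipped. If $A$ ever ceases to be positive definite, the expert plays $0$ from then on.

Define
$$U(\epsilon)=\frac{100\sigma}\epsilon+\min\Big\{\frac{n^3}\epsilon,\frac{n^2}{\epsilon^3}\Big\},\qquad\Lambda(\epsilon)=\frac{100\sigma}\epsilon+\min\Big\{\frac{n^{5/2}}{\epsilon^2},\frac{n^2}{\epsilon^3}\Big\}.$$

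**Theorem 1.** *Under Assumptions 1–3, run Algorithm 1 on at most $T$ rounds with backlog at most $\sigma$. For any comparator sequence, with probability at least $1-(2T)^{-5}$, for all $t$,*
$$\sum_{i\le t}\big(f_i(x_i)-f_i(u_i)\big)\le\Xi L^{23}\big(\epsilon t+U(\epsilon)+\Lambda(\epsilon)P_t\big).$$

The meta-algorithm uses only this guarantee and three properties:
$$\epsilon U(\epsilon)\ge100\sigma,\qquad\epsilon U(\epsilon)\text{ is nonincreasing},\qquad\Lambda(\epsilon)/U(\epsilon)\text{ is nonincreasing}.\tag{2}$$

### 3.3 Dart: Meta-algorithm

Suppose there are at most $S\le T$ rounds, with backlog at most $\sigma$. Replace each loss by $\frac12+f_t/(2\Xi L^{23})\in[0,1]$. Theorem 1 then holds without its prefactor.

In any round, an expert can *propose* a fresh sample from its current distribution. It is *fed* if the proposal is played and counted as one of its own rounds. Other rounds do not affect it.

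Let $\mathcal E=\{\epsilon\in\{1,\frac12,\frac14,\dots\}:\epsilon S\ge U(\epsilon)\}$. If $\mathcal E$ is empty, we always play $0$. A *type* is a pair $(\epsilon',\ell)$, where $\epsilon'\in\mathcal E$ and $\ell\in[S]$ is a power of two. There are $J\le L^2$ types. Each has a target, an accuracy and a minimum weight,
$$K=U(\epsilon'),\qquad\delta=K/\ell,\qquad w_0=U(\delta)/K.$$
A type is *admissible* if $\epsilon'\le\delta\le1$, which implies $w_0\le1$.

**Algorithm 2 (meta-algorithm).** Run stages $\epsilon\in\mathcal E$ in increasing order. Each stage starts a new expert of accuracy $\epsilon$, the *leader*, and numbers its rounds from $1$.

1. For each admissible type with $\epsilon'\ge\epsilon$, at the start of each interval $\{i\ell+1,\dots,(i+1)\ell\}$, open a *trial* with probability $\epsilon/\epsilon'$. A trial has a new expert of accuracy $\delta$, the *challenger*. It also has a wealth $\Omega$, initially $0$, and a weight $w=w_0+\max\{\Omega,0\}/K$.
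2. In round $t$, draw a fair bit $\chi_t$, a uniform type $j_t$, and a uniform $v_t\in[-2,2]$. If $\chi_t=1$, play the leader's proposal $x_t^0$ and feed the leader. If $\chi_t=0$ and a trial of type $j_t$ is open, there are two special cases:
   - If $0<v_t\le w$, play the challenger's proposal $x_t'$ and put $b_t=-f_t(x_t')$. Feed the challenger if $v_t\le w_0$.
   - If $-w\le v_t<0$, play $x_t^0$ and put $b_t=f_t(x_t^0)$.

   These two kinds of rounds are the trial's *bets*. In every other round, play $x_t^0$ and put $b_t=0$.
3. When the value of a bet of an open trial arrives, add $b_t$ to $\Omega$. If $\Omega\ge K$, close the trial and give the stage a *credit* of $K$. Also close it if $\Omega\le-L^6w_0K$, or when its interval or its stage ends.
4. End a stage with $\epsilon<1$ once its credits total at least $L^9\epsilon S$.

**Theorem 2.** *Under Assumptions 1–3, for every comparator sequence of path-length $P$, Algorithm 2 has expected dynamic regret $\tilde O(\sqrt{\sigma S(P+1)}+\mathsf B(n,S,P))$.*

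It remains to remove $\sigma$ and $S$. Let $m_t$ be the number of values pending at the start of round $t$. Dart assigns round $t$ to class $k=\lfloor\log_2(m_t+1)\rfloor$. It splits each class into consecutive groups of capacities $S=1,2,4,\dots$. Each group runs its own copy of Algorithm 2 with $\sigma=2^{k+1}$.

**Theorem 3.** *Under Assumptions 1–3, for every delay sequence and every comparator sequence, Dart ensures*
$$\mathbb E[\mathrm{DR}]=\tilde O\Big(\sqrt{\bar dT(P_T+1)}+\mathsf B(n,T,P_T)\Big).$$

**Remark 1.** Only the played proposal has to be sampled, and each value updates at most one expert. Dart therefore uses $\tilde O(n^3T)$ arithmetic operations and $T$ evaluations of $\gamma$. We have not optimized the powers of $L$.

### 3.4 Lower Bounds

Fix a delay sequence $\mathbf d$ and a budget $P\ge0$. Let $\mathfrak R_{\rm bandit}(\mathbf d,P)$ be the minimax expected dynamic regret over losses and comparators with $P_T\le P$, when the player knows $\mathbf d$ and $P$. Define $\mathfrak R_{\rm full}(\mathbf d,P)$ in the same way when the whole function $f_t$ arrives.

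**Theorem 4.** *For every $\mathcal K$ satisfying Assumption 2 and all $T,P,\mathbf d$,*
$$\mathfrak R_{\rm bandit}(\mathbf d,P)=\Omega\big(\min\{T,\mathsf B(n,T,P)\}/\sqrt L\big).$$
*If all delays equal $d$, then also $\mathfrak R_{\rm bandit}(\mathbf d,P)=\Omega(\min\{T,\sqrt{dT(P+1)}\})$.*

The second statement is the lower bound of Wan et al. (2025). Together, the two statements show that Theorem 3 is optimal up to logarithms, even among players who know $P$ and $\mathbf d$.

**Theorem 5.** *For every delay sequence $\mathbf d$,*
$$\mathfrak R_{\rm bandit}(\mathbf d,P)=\tilde\Theta\big(\min\{T,\mathsf B(n,T,P)\}+\mathfrak R_{\rm full}(\mathbf d,P)\big).$$
*The upper bound is attained without knowing $P$, provided $d_t$ is announced at the start of round $t$.*

## 4 Theoretical Analysis

### 4.1 Proof of Theorem 1

By Lemma 1, it suffices to bound the regret on the functions $F_t$. In each phase we replace the comparators by the comparator $u$ of its first round. This costs at most $\tau P_t$.

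A *step* is the processing of a value that is not discarded. Unprimed symbols refer to the state just before the step. Primed symbols refer to the state when the corresponding round was played.

The order of plays and arrivals is fixed, and the state does not depend on a sample $\xi$ until its value arrives. So, given the earlier steps, the $\xi$ of the current step is standard Gaussian. Let $\bar F,g,H$ be the conditional means of $Y,\hat g,\hat H$.

**Lemma 2.** *We have $\|g\|\le1$, $H\succeq0$ and $\|A'^{-1/2}H\|_F\le1$. With $z'=u-\mu'$,*
$$\bar F-F_t(u)\le-\langle g,z'\rangle-L^{-1/2}\|A'^{-1/2}Hz'\|+2\operatorname{tr}(A'^{-1}H)+2\|z'\|e^{-L/2}.$$

Put $z=u-\mu$ and $h=\|A'^{-1/2}Hz\|$. Since $\|z'\|\le3$, Lemma 2 gives
$$\bar F-F_t(u)\le-\langle g,z\rangle-L^{-1/2}h+2\operatorname{tr}(A'^{-1}H)+2\|\mu-\mu'\|+\epsilon.\tag{3}$$

Say that a random vector has *scale* $\kappa$ if its conditional $p$-th moment norm is at most $Cp^3\kappa$ for all $p\ge2$.

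**Lemma 3.** *Let $Z_i$, $i\le T$, be adapted vectors with predictable scales $\kappa_i\in[\kappa,e^L\kappa]$, where $\kappa$ is deterministic. With probability at least $1-(2T)^{-10}$, every interval $I$ satisfies*
$$\Big\|\sum_{i\in I}(Z_i-\mathbb E_{i-1}Z_i)\Big\|\le L^4\sqrt{|I|}\,\max_{i\in I}\kappa_i.$$

We treat frozen mode at the end. Outside it, the maximal epoch length $W=\tau\lceil D/\sqrt n\rceil$ and the other parameters satisfy
$$D\ge L^7n,\quad\eta\sigma\le D\sqrt n,\quad\tau\le\frac{3D}{\eta s},\quad\frac{D^2}\eta\le\epsilon W\le\frac{6D^2}\eta,\quad\beta^2nW\le6L^{-12}.\tag{4}$$

**Regularity.** Let $A_*$ be the value of $A$ at the start of the phase, plus $\frac\beta2\sum H$ over the steps of the phase so far. Call the run *regular* as long as every step has $\|\xi\|^2\le nL$ and
$$\tfrac12A_*\preceq A\preceq\tfrac32A_*,\qquad c\ge-D^2.$$
All concentration bounds below are applied to sequences stopped at the first violation.

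Write $y=m-\mu$ and $a=N(\mu)=c+\|y\|_A^2$. Each phase starts with $nI\preceq A\preceq s^{-2}I$. Since $\|H\|\le\|A'\|^{1/2}$ and $\beta\tau\le3L^{-6}/s$, induction gives $nI\preceq A_*\preceq2s^{-2}I$. Before each step of a regular run, therefore,
$$A'\preceq3A,\qquad\|z\|\le3,\qquad|c|\le D^2,\qquad\|y\|_A^2\le2D^2.$$

Also $|Y|\le3+\sqrt{2/n}\,\|\xi\|$. Gaussian moment bounds and Hölder's inequality give the following table, for any predictable vector $v$. Each quantity has conditional $p$-th moment norm at most $Cp^{3/2}$ times the entry below it. The last column uses the nuclear norm.

| $\langle\hat g,v\rangle$ | $\Vert\hat g\Vert_{A^{-1}}$ | $v^\top\hat Hv$ | $\Vert\hat Hv\Vert_{A^{-1}}$ | $\Vert A^{-1/2}\hat HA^{-1/2}\Vert_*$ |
|---|---|---|---|---|
| $\Vert v\Vert_A$ | $\sqrt n$ | $\Vert v\Vert_A^2$ | $\sqrt n\Vert v\Vert_A$ | $n$ |

On heads, $\mu$ moves by at most $C\eta\sqrt nL\le D/10$ in the $A$-norm. Hence $a\le2D^2$ even at a step that triggers a restart.

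Let $\Delta=\beta\hat H$ on tails and $\Delta=0$ on heads, and put $E=A^{-1/2}\Delta A^{-1/2}$. When $\|\xi\|^2\le nL$, we have $\|E\|\le C\beta nL^{3/2}\le\frac12$. A tails step leaves $a$ and $Ay=-\frac12\nabla N(\mu)$ unchanged. Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-\frac12$, it increases $\|y\|_A^2=\|Ay\|_{A^{-1}}^2$ by at most
$$Z_0=-y^\top\Delta y+2\|\Delta y\|_{A^{-1}}^2.\tag{5}$$
This variable has conditional mean at most $C\beta^2nD^2$ and scale $\beta D^2$. Expanding the square shows that, for any real $\nu$,
$$\text{a tails step increases }\|z+\nu y\|_A^2\text{ by at most }z^\top\Delta z+\nu^2Z_0.\tag{6}$$

**Lemma 4.** *The whole run is regular with probability at least $1-3(2T)^{-10}$.*

**Lemma 5.** *In a regular run, every initial part of a phase satisfies $\sum\operatorname{tr}(A'^{-1}H)\le4\sum\operatorname{tr}(A^{-1}H)$. Outside an event of probability $(2T)^{-10}$, the steps up to any round $t$ also satisfy $\sum\|\mu-\mu'\|\le CL^4\epsilon t$. The latter holds in frozen mode too.*

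**The potential.** Define
$$\Psi=2D^2+\|z\|_A^2+\min_{\rho\ge1/2}\big\{(\rho^{-1}-1)\|u-m\|_A^2+(\rho-1)(4D^2-c)\big\}.\tag{7}$$
Substituting $u-m=z-y$ and $c=a-\|y\|_A^2$ gives the equivalent form
$$\Psi=2D^2+\min_{\rho\ge1/2}\big\{\rho^{-1}\|z+(\rho-1)y\|_A^2+(\rho-1)(4D^2-a)\big\}.\tag{8}$$
With $\psi(x)=x-1-\ln x\ge0$, let
$$V=\alpha\|z\|^2+\Psi+\frac{16\eta}\beta\operatorname{tr}\psi(s^2A),\qquad Q=\sqrt{D^2+\|u-m\|_A^2}.$$

By (8), $\Psi\ge a/2$. The minimizer in (7) is $\rho=\max\{\frac12,\|u-m\|_A/\sqrt{4D^2-c}\}$, which is within constant factors of $Q/D$. Also $\|z\|_A\le CQ$.

The gradient of $\Psi$ in $u$ is $2Ay+2A(u-m)/\rho$, whose $A^{-1}$-norm is at most $CD$. Hence all changes of comparator together increase $V/\eta$ by at most $C(\alpha/\eta+\tau)P_t$.

**One step.** We bound the increase of $V/\eta$ by a variable $Z$. On heads, (7) shows that only $\|z\|_{A+\alpha I}^2$ changes, so we take
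$$Z=2\langle\hat g,z\rangle+\eta\|\hat g\|_{A^{-1}}^2.$$
On tails, keep the current $\rho$ in (8). By (6) and $-\ln(1+x)\le-x+x^2$ for $x\ge-\frac12$, we take
$$Z=\frac{z^\top\Delta z+(\rho-1)^2Z_0}{\eta\rho}+\frac{16}\beta\big(s^2\operatorname{tr}\Delta-\operatorname{tr}E+\|E\|_F^2\big).$$
By the table, $Z$ has scale $Q$. To bound its mean, use
$$z^\top Hz\le h\|z\|_{A'}\le ChQ,\qquad s^2\operatorname{tr}H\le s^2\|A'^{1/2}\|_F\le C\epsilon,$$
together with $\beta n^2\le\epsilon$ and $(\rho-1)^2\le\rho^2$. This gives
$$\mathbb EZ\le\langle g,z\rangle+CL^{-6}h-8\operatorname{tr}(A^{-1}H)+C\epsilon+C\beta nQ.\tag{9}$$

**Maintenance.** Adding $nI$ to $A$ does not increase $\|y\|_A$, and it increases each $\|z+\nu y\|_A^2$ by at most $9n$. Lowering eigenvalues increases none of these quantities. Both operations preserve $a$.

Each eigenvalue $x$ becomes $\min\{x+n,s^{-2}\}$, which does not increase $\psi(s^2x)$. So maintenance does not decrease $c$. It increases $V$ by at most $18n$ and $Q$ by at most $5n/D$.

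**One epoch.** Consider an initial part of an epoch with $k\le W$ steps. Let $P'$ be the total movement of $u$ during it, and let $\bar Q$ be the largest value of $Q$.

By (6) with $\nu=-1$, a step increases $Q$ by at most $(z^\top\Delta z+Z_0)/(2Q)$. This has mean at most $C\beta h+C\beta^2nD$ and scale $\beta Q$. Initially $Q\le2D$. Maintenance adds at most $10\sqrt n$ in total, and changes of comparator add at most $P'/s$. Lemma 3 and (4) give
$$\bar Q\le C\Big(D+\beta\sum h+P'/s\Big)+L^4\beta\sqrt W\,\bar Q.$$
The last coefficient is below $\frac12$, so
$$\bar Q\le C\Big(D+\beta\sum h+P'/s\Big).\tag{10}$$

Now sum $Z$ using (9) and Lemma 3. The last term of (9) and the martingale fluctuation together contribute at most $\theta\bar Q$, where $\theta=C(L^4\sqrt k+\beta nk)$. By (4) and the AM–GM inequality,
$$\theta\beta\le CL^{-2},\qquad\theta/s\le CL^4\tau,\qquad C\theta D\le\frac{D^2}{100\eta}+CL^8\epsilon k.$$
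After substituting (10), the total coefficient of $\sum h$ is at most $CL^{-2}\le L^{-1/2}$. Add (3), and cancel the traces by Lemma 5. We obtain
$$\sum\big(\bar F-F_t(u)+Z\big)\le\frac{D^2}{100\eta}+CL^8\epsilon k+CL^4\tau P'+2\sum\|\mu-\mu'\|.\tag{11}$$

**Summing over epochs.** A round whose value is discarded or still pending has $\bar F-F_t(u)\le3+\sqrt2<5$. Each phase has at most $\sigma$ such rounds. For a phase of full length, their cost and the cost of maintenance total $5\sigma+18n/\eta\le6\epsilon\tau$.

Just before a restart, $V\ge\alpha\|z\|^2+a/2$ and $a\ge-D^2$. Just after it, taking $\rho=\frac12$ in (8) gives
$$V-\alpha\|z\|^2\le8n+32L^6Dn\ln T\le D^2/50.$$
Projection does not increase $\|z\|^2$, and it decreases $\|z\|^2$ by at least $1$ if $\|\mu\|>2$. There are two kinds of restart.

- A restart triggered in item 3 of Algorithm 1 decreases $V$ by at least $D^2/3$. This pays for the first term of (11). It also pays for the discarded rounds, since $5\sigma\le D^2/(100\eta)$.
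- A restart after $W$ rounds increases $V$ by at most $D^2$. Including the first term of (11), it costs at most $2D^2/\eta\le2\epsilon W$.

Initially $V\le2\alpha$, and always $V\ge-D^2/2$. Finally, Lemma 3, applied in the order of play, bounds the total difference between the realized losses and their means $\bar F$ by $L^4\sqrt t\le L^4(\epsilon t+1/\epsilon)$. Telescoping $V$ and using Lemma 5, the regret on the $F_t$ is at most
$$CL^8\big(\epsilon t+\alpha/\eta+(\alpha/\eta+\tau)P_t\big).\tag{12}$$

**Frozen mode.** Take $V=(\alpha+D^2)\|z\|^2$, with $Z$ as above on heads and $Z=0$ on tails. Then $\mathbb EZ\le\langle g,z\rangle+C\epsilon$ and $Z$ has scale $D$. The total fluctuation is at most $L^4D\sqrt t\le L^4(\epsilon t+D^2/\epsilon)$. In (3), we have $\operatorname{tr}(A^{-1}H)\le s\sqrt n=\epsilon$.

No restart increases $V$. A triggered restart decreases $V/\eta$ by at least $\alpha/\eta\ge5\sigma$, which pays for its discarded rounds. Full phases and changes of comparator are charged as before. So (12) holds again.

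**Conclusion.** Since $D\le1/s$, we have $D^2/\eta\le D/(\eta s)$. If $D\le\sigma\epsilon n^{-3/2}$, both are at most $\sigma/\epsilon$. Otherwise $D\le\min\{1/s,L^7n\}$. In either case,
$$\alpha/\eta\le CL^{14}U(\epsilon),\qquad\alpha/\eta+\tau\le CL^7\Lambda(\epsilon).$$
Substituting in (12) proves the bound. The failure probabilities sum to less than $(2T)^{-5}$. ∎

### 4.2 Proofs of Lemmas 1–3

**Lemma 1.** The function $\lambda f_t(x/\lambda)+(M+G)(\lambda-1)$ is jointly convex on $\{\lambda\ge\gamma(x)\}$. It is nondecreasing in $\lambda$, because for $\lambda'>\lambda$,
$$\lambda'f_t(x/\lambda')-\lambda f_t(x/\lambda)\ge-(\lambda'-\lambda)(M+G).$$
Its minimum over $\lambda$ is therefore $\Xi F_t(x)$, which is convex. Moreover $|F_t(x)|\le1+\|x\|$, and a convex function with this growth is $1$-Lipschitz. Finally, $\Xi F_t(x)\ge f_t(x/\gamma(x))$, with equality on $\mathcal K$. ∎

**Lemma 2.** Drop the primes and the index $t$, and let $B=A^{-1/2}$. Gaussian integration by parts gives $g=\mathbb E\nabla F(X)$ and $HB=\mathbb E[\nabla F(X)\xi^\top]$. So $\|g\|\le1$, and Bessel's inequality gives $\|HB\|_F\le1$. Also $H$ is the Hessian of the convex function $\mu\mapsto\mathbb EF(\mu+B\xi)$, so $H\succeq0$.

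Let $\mathcal D_v=F(v)-F(X)-\langle\nabla F(X),v-X\rangle\ge0$. Then
$$\mathbb E\mathcal D_u=F(u)-\bar F-\langle g,z\rangle+\operatorname{tr}(BHB),\qquad\mathbb E\mathcal D_\mu\le\operatorname{tr}(BHB),$$
where the second relation uses $F(\mu)\le\bar F$. Moreover, $\mathcal D_\mu-\mathcal D_u=F(\mu)-F(u)+\langle\nabla F(X),z\rangle$ has absolute value at most $2\|z\|$.

For a unit vector $e$, put $\zeta=\langle e,\xi\rangle$. Splitting on the event $|\zeta|\le\sqrt L$ gives
$$\langle e,BHz\rangle=\mathbb E[\zeta(\mathcal D_\mu-\mathcal D_u)]\le\sqrt L\,\mathbb E[\mathcal D_\mu+\mathcal D_u]+2\|z\|e^{-L/2}.$$
Maximize over $e$ and divide by $\sqrt L$. ∎

**Lemma 3.** Fix $I$ and a level $\kappa'=2^j\kappa$, and keep only the centered increments with $\kappa_i\le\kappa'$. For Hilbert-valued martingale differences $\mathsf d_i$, Burkholder's inequality gives $\|\sum\mathsf d_i\|_p\le p(\sum\|\mathsf d_i\|_p^2)^{1/2}$. Here this is at most $Cp^4\kappa'\sqrt{|I|}$.

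Apply Markov's inequality with $p=L/C'$ for a large absolute constant $C'$. A union bound over at most $T^2$ intervals and $2L$ levels completes the proof. ∎

### 4.3 Proofs of Lemmas 4 and 5

**Lemma 4.** The condition on $\xi$ fails at a given step with probability at most $2e^{-L/4}$.

For the condition on $A$, take an $(s/100)$-net of $\mathcal B$ of size at most $e^{nL/2}$. Fix a phase and a net point $x$. Sum the increments $x^\top(\Delta-\frac\beta2H)x$ while $\|x\|_{A_*}\le2$.

Multiply $\Delta$ by the indicator of $\|\xi\|^2\le nL$. This changes each conditional mean by at most $C\beta e^{-L/8}$. Since $|Y|\le2\sqrt L$ on that event, the increments become subexponential with parameter $C\beta\sqrt L$. By Bernstein's inequality and (4), with probability at least $1-2Te^{-nL}$, all partial sums have absolute value at most
$$C\beta\sqrt L\big(\sqrt{WnL}+nL\big)+CTe^{-L/8}\le\tfrac14.$$
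Take a union bound over phases and net points.

At any moment, every point of $\{\|x\|_{A_*}\le1\}\subseteq\mathcal B$ is within $A_*$-distance $1/50$ of a net point. Since $A_*$ is nondecreasing, the sum for that net point has not been stopped. Hence $\vartheta=\|A_*^{-1/2}(A-A_*)A_*^{-1/2}\|$ satisfies $\vartheta\le\frac14+\frac1{20}\vartheta$, so $\vartheta<\frac12$.

Finally, $c$ starts each epoch at $0$. It can decrease only on tails, and then by at most $Z_0$. By (4), (5) and Lemma 3,
$$-c\le C\beta^2nWD^2+L^4\beta\sqrt W D^2<D^2.$$
So outside the three failure events there is no first violation. ∎

**Lemma 5.** Lemma 2 and regularity give $\|{A_*'}^{-1/2}H{A_*'}^{-1/2}\|\le\frac32\|A'^{-1/2}\|\le3/\sqrt n$. Using $A_*'\preceq A_*$ and $1-x\le-\ln x$, we get
$$\operatorname{tr}\big(({A_*'}^{-1}-A_*^{-1})H\big)\le\frac3{\sqrt n}\ln\frac{\det A_*}{\det A_*'}.$$
A step increases $\ln\det A_*$ by at most $\frac\beta2\operatorname{tr}(A_*^{-1}H)$. It falls between the play and the arrival of at most $\sigma$ rounds. Since $\sigma\beta/\sqrt n\le L^{-6}$,
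$$\sum\operatorname{tr}(A'^{-1}H)\le2(1+2L^{-6})\sum\operatorname{tr}(A_*^{-1}H)\le4\sum\operatorname{tr}(A^{-1}H).$$

An increment of $\mu$ has conditional mean of norm at most $\eta/\alpha$. It has scale $\eta\sqrt{n/\alpha}$, because $\|(A+\alpha I)^{-1}v\|^2\le\|v\|_{A^{-1}}^2/\alpha$. If $j$ steps separate a play from its arrival, Lemma 3 gives
$$\|\mu-\mu'\|\le\frac{j\eta}\alpha+L^4\sqrt{\frac{j\eta\epsilon}\alpha}\le2L^4\Big(\frac{j\eta}\alpha+\epsilon\Big).$$
The values of $j$ sum to at most $\sigma t$, and $\sigma\eta/\alpha\le\epsilon$. ∎

### 4.4 Proof of Theorem 2

We work with the rescaled losses. Let $\epsilon_*$ be the smallest power of two that is at least $20(\sqrt{\sigma S(P+1)}+\mathsf B(n,S,P))/S$. If $\epsilon_*>1$, the claim is trivial. Otherwise substitution gives
$$U(\epsilon_*)+\Lambda(\epsilon_*)P\le\epsilon_*S,\tag{13}$$
so $\epsilon_*\in\mathcal E$. We show that the expected regret is at most $L^{17}\epsilon_*S$.

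The two kinds of bets are equally likely, so $\mathbb Ef_t(x_t)=\mathbb E[f_t(x_t^0)-b_t]$. We bound the bets and the leader's regret separately, conditioning on the history at the start of a stage.

**The bets.** When a trial closes, at most $\sigma$ of its bets are pending. So its bets sum to at least its credit minus $2L^6U(\delta)$. By (2), the expected sum of these deductions over one type in one stage is at most
$$\frac{2S}\ell\cdot\frac\epsilon{\epsilon'}\cdot2L^6U(\delta)=4L^6\epsilon S\,\frac{\delta U(\delta)}{\epsilon'U(\epsilon')}\le4L^6\epsilon S.$$
Over all types, it is at most $4L^8\epsilon S$.

**The leader.** Continue the leader virtually until the last round. Its run depends only on the bits $\chi_t$ and on its own randomness. For $i\in\{0,1\}$, let $B_i(t)$ be the sum of $f_j(x_j^0)-f_j(u_j)$ over rounds $j\le t$ with $\chi_j=i$. Azuma's inequality gives, with probability at least $1-e^{-L}$,
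$$|B_0(t)-B_1(t)|\le C\sqrt{LS}\le L\epsilon S\quad\text{for all }t.\tag{14}$$
If $\epsilon\ge\epsilon_*$, Theorem 1 and (13) give $B_1(t)\le2\epsilon S$. Then the leader's proposals have regret at most $2L\epsilon S$.

Now let $\epsilon<\epsilon_*$, and condition on the leader's whole virtual run. Put $K=U(\epsilon_*)$ and, with $u_0=u_1$,
$$e_t=(1-\chi_t)\big(f_t(x_t^0)-f_t(u_t)\big)-4J\Lambda(\epsilon_*)\|u_t-u_{t-1}\|\le1.$$
Call a dyadic interval $I$ *good* if $|I|\le K/\epsilon_*$, its sum of $e_t$ is at least $L^4K$, and all its prefix sums are at least $-2L^5K$. A good interval has $|I|\ge K$, so the type $(\epsilon_*,|I|)$ is admissible.

**Lemma 6.** *A trial of type $(\epsilon_*,|I|)$ on a good interval $I$, run regardless of the end of the stage, earns its credit with probability at least $1-2(2T)^{-5}$.*

Let $t_*$ be the first time, if any, at which $\sum_{t\le t_*}e_t\ge L^{15}\epsilon_*S$. We claim that $[t_*]$ contains at least $4L^9\epsilon_*S/K$ disjoint good intervals.

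Cut $[t_*]$ at multiples of the largest power of two not exceeding $K/\epsilon_*$. This gives at most $3\epsilon_*S/K$ pieces. In each piece, scan until the partial sum first exceeds its running minimum by at least $L^5K$. Record the stretch from that minimum to the current round, and restart the scan.

Each scan, including an unfinished one, has sum at most $2L^5K$. So at least $(L^{10}/2-3)\epsilon_*S/K$ stretches are recorded. Within a stretch, all partial sums lie in $[0,2L^5K]$. A stretch is a disjoint union of at most $L$ dyadic intervals, and one of them has sum at least $L^4K$. That interval is good, which proves the claim.

Each good interval is selected for a trial independently with probability $\epsilon/\epsilon_*$. Also $\epsilon S\ge U(\epsilon)\ge K$. By Chernoff's bound, at least $L^9\epsilon S/K$ good intervals are selected, with probability at least $1-e^{-L}$. If their trials all succeed, the stage ends by round $t_*$.

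Thus, whether or not $t_*$ exists, at the end of the stage
$$B_0\le L^{15}\epsilon_*S+1+4J\Lambda(\epsilon_*)P\le2L^{15}\epsilon_*S.$$
By (14), the leader's proposals have regret at most $5L^{15}\epsilon_*S$. In either case, the failure events add at most $C$ to the expected regret of the stage.

**Summing over stages.** Apart from a term $5L^{15}\epsilon_*S$, a stage with parameter $\epsilon$ costs at most $5L^8\epsilon S$ in expectation before its credits are subtracted. Every stage except the first starts only after its predecessor has earned $L^9\epsilon S/2\ge5L^8\epsilon S$. These costs and credits cancel. There are at most $L$ stages, so the expected regret is at most $5L^{16}\epsilon_*S+5L^8\epsilon_*S\le L^{17}\epsilon_*S$. ∎

### 4.5 Proof of Lemma 6

By (2) and the definitions of $\delta$ and $w_0$,
$$Kw_0\ge100\sigma,\qquad\frac\ell{w_0}\le\frac{K^2}\sigma,\qquad\frac{\Lambda(\delta)}{w_0}\le\Lambda(\epsilon_*).\tag{15}$$
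Let $\phi(x)=w_0+\max\{x,0\}/K$ and $\Phi(x)=\int_0^x dx'/\phi(x')$. Let $w_t$ be the weight in round $t$. Below, sums run over the rounds of $I$ played so far, and $b_t$ is taken to be $0$ unless $t$ is a bet of this trial.

**The effect of delay.** List the bets in order of arrival. Let $t_i$ be the round of the $i$-th bet and $\phi_i$ the weight just before it arrives. Since $|b_t|\le1$ and $Kw_0\ge100$, this arrival increases $\Phi(\Omega)$ by at least $b_{t_i}/\phi_i-1/(K\phi_i^2)$. Moreover,
$$|\phi_{i+1}^{-1}-\phi_i^{-1}|\le\frac2{K\phi_i^2},\qquad|\phi_{i+1}^{-2}-\phi_i^{-2}|\le\frac3{Kw_0\phi_i^2}.$$
Each arrival occurs while at most $\sigma$ bets are pending. The second inequality therefore gives
$$\sum\phi_i^{-2}\le\sum w_{t_i}^{-2}+\frac{3\sigma}{Kw_0}\sum\phi_i^{-2},$$
so $\sum\phi_i^{-2}\le2\sum w_{t_i}^{-2}$. Use the first inequality in the same way to replace $b_{t_i}/\phi_i$ by $b_{t_i}/w_{t_i}$. Including the pending bets, we get
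$$\Phi(\Omega)\ge\sum_t\frac{b_t}{w_t}-\frac\sigma{w_0}-\frac{6\sigma}K\sum_{\text{bets}}w_t^{-2}.\tag{16}$$

**Concentration.** We use Freedman's inequality in the following form. A martingale with increments bounded by $b$ and total conditional variance at most $v$ stays within $C(\sqrt{vL}+bL)$ of zero, with probability at least $1-e^{-L}$.

First, it gives $\sum_{\text{bets}}w_t^{-2}\le C(\ell/w_0+L/w_0^2)$. By (15), the two error terms in (16) then total at most $CLK$.

Second, the challenger is fed at most $C(w_0\ell+L)$ times. The rounds on which it would be fed depend only on $(\chi_t,j_t,v_t)$, so Theorem 1 applies conditionally on these variables. Let $r_t=f_t(x_t')-f_t(u_t)$ when it is fed, and $r_t=0$ otherwise. By (15),
$$\sum_t\frac{r_t}{w_0}\le CLK+\Lambda(\epsilon_*)\sum_t\|u_t-u_{t-1}\|.\tag{17}$$

Third, given the past and the proposals, $b_t/w_t+r_t/w_0$ has mean $(1-\chi_t)(f_t(x_t^0)-f_t(u_t))/(4J)$. Its absolute value and its variance are at most $C/w_0$. By (15), its partial sums are within $CLK$ of the sums of these means.

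Combining this with (16) and (17), we obtain, up to and including the moment the trial closes,
$$\Phi(\Omega)\ge\frac1{4J}\sum_te_t-CLK.$$
On a good interval, the right side always exceeds $-L^6K=\Phi(-L^6w_0K)$. So the trial is never closed for low wealth. If it were still open at the end of $I$, the right side would exceed $LK\ge K\ln(1+1/w_0)=\Phi(K)$. Hence $\Omega$ reaches $K$ within $I$. ∎

### 4.6 Proof of Theorem 3

Immediately after a round of class $k$ is played, $m_t+1<2^{k+1}$ values are pending. So the class has backlog at most $\sigma=2^{k+1}$.

Since $\sum_t(m_t+1)\le\bar dT$, the class has $T_k\le\bar dT/2^k$ rounds. Each of its groups has capacity $S\le T_k$, so $\sigma S\le2\bar dT$. Passing to a subsequence does not increase the path-length. Summing Theorem 2 over at most $L^2$ groups proves the claim. ∎

### 4.7 Proof of Theorem 4

Rescaling changes only constants. It therefore suffices to construct $1$-Lipschitz convex losses on $\mathbb R^n$ with $|f_t(0)|\le3$ and comparators in $\mathcal B$. For the first statement, we may give the player immediate feedback.

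**One block.** Let $p(x)=\cos^2(\pi x/2)$ on $[-1,1]$. This is a probability density with Fisher information $\pi^2$. Fix an integer $b$ and put $\epsilon=n/\sqrt b$.

Let $\theta=\theta_0+(\epsilon/\sqrt n)\omega$, where $\theta_0$ is known and $\omega$ has independent coordinates with density $p$. Suppose the player observes $\|x_t-\theta\|+\zeta_t$ for $b$ rounds, with independent $\zeta_t\sim p$.

We use the van Trees argument (Gill and Levit, 1995). Fix the player's random seed. The joint density of $\theta$ and the observations is Lipschitz and compactly supported in $\theta$. Its score $\mathsf s$ in $\theta$ is the sum of the prior score and at most $b$ martingale differences, each with second moment $\pi^2$. Hence
$$\mathbb E\|\mathsf s\|^2\le\pi^2(n^2/\epsilon^2+b)=2\pi^2b.$$
For any bounded estimator $\hat\theta$, integration by parts gives $\mathbb E\langle\hat\theta-\theta,\mathsf s\rangle=n$. By Cauchy–Schwarz, $\mathbb E\|\hat\theta-\theta\|^2\ge\epsilon^2/20$.

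Take $\hat\theta$ to be the projection of $x_t$ onto $\theta_0+\epsilon\mathcal B$, which contains $\theta$. Then $\|\hat\theta-\theta\|\le\min\{\|x_t-\theta\|,2\epsilon\}$, and so
$$\mathbb E\min\{\|x_t-\theta\|,2\epsilon\}\ge\epsilon/40.\tag{18}$$

**One segment.** Let $k\le k_0=1+\lfloor n/L\rfloor$. Generate a random walk $0=\theta_0,\theta_1,\dots,\theta_k$ with independent increments as above, and put $u=\theta_k$. In the $j$-th block of $b$ rounds, use the loss $\varphi_j(x)+\zeta_t$, where
$$\varphi_j(x)=\max\big\{\langle v,x-\theta_j\rangle:\ \|v\|\le1,\ \langle v,u-\theta_j\rangle\le\epsilon/400\big\}.$$
This function is convex, $1$-Lipschitz and nonnegative, and $\varphi_j(u)\le\epsilon/400$. So the single point $u$ is nearly optimal in every block.

Put $\varrho=30\epsilon\sqrt k$. If $\|u\|>\varrho$, replace $u$ and all $\varphi_j$ by zero. By Markov's inequality, this happens with probability at most $1/900$. When $\varrho\le1$, the losses and the comparator meet our requirements.

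Compare this with an ideal game that uses $\|x-\theta_j\|$ in place of $\varphi_j$. In block $j$ of the ideal game, the direction $v$ of $x_t-\theta_j$ is independent of $\theta_k-\theta_j$. For $k>1$, Hoeffding's inequality gives
$$\Pr\big(\langle v,\theta_k-\theta_j\rangle>\epsilon/400\big)\le\exp\Big(-\frac n{320000(k-1)}\Big)\le\frac1{900T}.$$
For $k=1$ the probability is zero.

If none of these events occurs and $\|\theta_k\|\le\varrho$, the two games coincide, by induction over the rounds. Since $\varphi_j\ge0$, (18) shows that the expected regret of each round is at least
$$\frac\epsilon{40}-2\epsilon\cdot\frac2{900}-\frac\epsilon{400}\ge\frac\epsilon{60}.$$

**Several segments.** Concatenate $q$ independent segments with $b=\lfloor T/(qk)\rfloor$, and use zero losses afterwards. Suppose that
$$43nk\sqrt{q/T}\le1,\qquad86nk\sqrt{q/T}\,(q-1)\le P.\tag{19}$$
Then $b\ge T/(2qk)$ and $\varrho\le1$, and the path-length is at most $2\varrho(q-1)\le P$. The expected regret is at least $qkb\epsilon/60\ge n\sqrt{kqT}/90$.

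Let $q_1=1+\lfloor P/2\rfloor$ and $x=\sqrt{T/q_1}/(43n)$. There are three cases.

- If $x<1$, take $k=1$ and $q=\lfloor T/(43n)^2\rfloor$. If this is zero, use instead the first $T$ rounds of one block with $\epsilon=1/43$. The regret is $\Omega(T)$.
- If $1\le x\le k_0$, take $q=q_1$ and $k=\lfloor x\rfloor$. The regret is $\Omega(\sqrt nT^{3/4}(P+1)^{1/4})$.
- If $x>k_0$, take $k=k_0$ and $q=\max\{1,\lfloor(P\sqrt T/(86nk))^{2/3}\rfloor\}$. Then (19) holds, because $T/(43nk)^2>q_1\ge\max\{1,P/2\}$. The regret is $\Omega(n\sqrt{k_0T}+n^{2/3}k_0^{1/6}T^{2/3}P^{1/3})$.

Since $k_0\ge n/L$, each case gives the first statement. Some realization of the random construction attains its expectation.

**The delay term.** We recall the argument of Wan et al. (2025), in a form also needed for Theorem 5. Call a set of rounds *blind* if none of its feedback arrives before its last round is played. Suppose there are $q$ blind sets of size $b$, each ending before the next begins.

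Give each set the loss $\pm\langle e,x\rangle$, with a fixed unit vector $e$ and one independent sign per set. Use zero losses elsewhere. The player's expected loss is zero, even with full information.

Form $q'=\min\{q,q_1\}$ runs of $\lfloor q/q'\rfloor$ consecutive sets, and let the comparator be the better of $\pm e$ in each run. Its path-length is at most $P$. Khintchine's inequality gives
$$\mathfrak R_{\rm bandit}(\mathbf d,P)\ge\mathfrak R_{\rm full}(\mathbf d,P)=\Omega\big(b\min\{q,\sqrt{q(P+1)}\}\big).\tag{20}$$
For constant delays, take $b=\min\{d,T\}$ and $q=\lfloor T/b\rfloor$. ∎

### 4.8 Proof of Theorem 5

The lower bound follows from Theorem 4 and $\mathfrak R_{\rm bandit}\ge\mathfrak R_{\rm full}$.

For the upper bound, cap the delays at $T$. Say that round $t$ has level $j$ if $2^j\le d_t<2^{j+1}$. If it is the $i$-th round of level $j$ in its dyadic interval of length $2^j$, assign it to class $(j,k)$, where $2^k\le i<2^{k+1}$.

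The pending rounds of this class lie in at most three such intervals. So its backlog is at most $\sigma=3\cdot2^k$. Run Algorithm 2 on each class, with doubling capacities as in Dart.

Suppose the class meets $q$ intervals. Then it has at most $q2^k$ rounds. By Theorem 2 and the trivial linear bound, its regret is
$$\tilde O\big(\min\{T,\mathsf B(n,T,P)\}+2^k\min\{q,\sqrt{q(P+1)}\}\big).$$
In each of those $q$ intervals, the first $2^k$ rounds of level $j$ form a blind set. By (20), the second term is $O(\mathfrak R_{\rm full}(\mathbf d,P))$. Summing over at most $L^2$ classes completes the proof. ∎

## 5 Conclusion

We have determined the minimax dynamic regret of delayed bandit convex optimization in the dimension, the horizon, the path-length and the average delay, up to logarithmic factors. One polynomial-time algorithm attains it without knowing the path-length or the delays. The results assume an oblivious adversary and time-stamped feedback, and they treat $R/r$ as a constant. The powers of $\log T$ are large. Reducing them, and attaining Theorem 5 without announced delays, are questions we have not settled.

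## References

- A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
- I. Bistritz, Z. Zhou, X. Chen, N. Bambos, and J. Blanchet. No weighted-regret learning in adversarial bandits with delays. *JMLR*, 2022.
- S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.
- S. Bubeck, Y. T. Lee, and R. Eldan. Kernel-based methods for bandit convex optimization. *STOC*, 2017.
- N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*, 2005.
- H. Fokkema, D. van der Hoeven, T. Lattimore, and J. Mayo. Online Newton method for bandit convex optimisation. *COLT*, 2024.
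- R. Gill and B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- L. He and L. Zhang. Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942, 2026.
- A. Héliou, P. Mertikopoulos, and Z. Zhou. Gradient-free online learning in continuous games with delayed rewards. *ICML*, 2020.
- P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.
- T. Lattimore and A. György. A second-order method for stochastic bandit convex optimisation. *COLT*, 2023.
- X. Liu, D. Baudry, J. Zimmert, P. Rebeschini, and A. Akhavan. Non-stationary bandit convex optimization: A comprehensive study. arXiv:2506.02980, 2025.
- T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.
- H. Qiu, A. Jacobsen, E. Esposito, and M. Zhang. Parameter-free dynamic regret: Time-varying movement costs, delayed feedback, and memory. arXiv:2602.06902, 2026.
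- K. Quanrud and D. Khashabi. Online learning with adversarial delays. *NeurIPS*, 2015.
- N. Rajaraman and Y. Han. The price of hidden curvature: Improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
- A. Ryabchenko, I. Attias, and D. M. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026.
- Y. Wan, C. Yao, Y. Ma, M. Song, and L. Zhang. Non-stationary delayed online convex optimization: From full-information to bandit setting. arXiv:2305.12131, extended version, 2025.
- Y. Wan, C. Yao, M. Song, and L. Zhang. Improved regret for bandit convex optimization with delayed feedback. *NeurIPS*, 2024.
- M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 2002.
- L. Zhang, S. Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. *NeurIPS*, 2018.
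- M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.
- P. Zhao, G. Wang, L. Zhang, and Z.-H. Zhou. Bandit convex optimization in non-stationary environments. *JMLR*, 2021.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
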